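# Order-Dependent Stability of Asynchronous Distributed Voltage Control under Periodic Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous primal-dual voltage controller of Wang, Liu, Su and Qin converges when the next bus to act is drawn independently at random. Sampled controllers, however, act periodically and repeat one activation order. This paper determines the effect of that order on a linearized, homogeneous radial network, assuming a common period, arbitrary clock offsets and no communication delay. A relaxation parameter is called safe if it gives stability and convergence for all smooth convex costs, power limits, loads and step sizes in a stated range. Each order is assigned a skew index $\gamma$. Every relaxation up to $1/(2+\gamma)$ is safe. If buses within two hops never act simultaneously, no relaxation in $(4/\gamma,1]$ is safe. On a uniform line of $n$ buses, the threshold has order $1/n$ for the worst offsets and order $1/\sqrt n$ for random offsets. Thus, for any fixed relaxation in $(0,1]$, a suitably chosen problem on a long line is unstable for almost all orders. On any feeder of depth $D$, the value $1/(4D)$ is safe for all offsets. Finally, interpolating the last two messages of each neighbor gives convergence for relaxations up to $1/4$, on every feeder and for all offsets.

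*Keywords:* distributed control, distribution networks, primal-dual algorithm, asynchronous algorithm, cyclic coordinate update

## 1. Introduction

Distributed energy resources (DERs) can regulate feeder voltages through their active and reactive power. Distributed controllers coordinate them by local communication, and asynchronous ones do so without a shared clock (Bolognani et al., 2015). Wang et al. (2019) proposed such a controller, ASDVC, for a least-squares voltage objective with costs that need not be strongly convex. Their analysis merges the local clocks into one queue and assumes that each entry is a uniformly random bus. Yet their example of this queue interleaves two periodic clocks, and their 123-bus study uses a fixed update interval. Periodic clocks produce the same order in every period. This raises the question of which orders ASDVC can tolerate.

Related convergence results fall into three classes. The first assumes independent random activation and allows a relaxation parameter $\eta$ of order one (Combettes and Pesquet, 2015; Peng et al., 2016; Fercoq and Bianchi, 2019). The second treats deterministic bounded delays but requires strong convexity (Latafat and Patrinos, 2018; Magnússon et al., 2020). The third treats cyclic updates and is the closest to this paper. For nonexpansive operators, Chow et al. (2017) prove convergence with the diminishing relaxation $k^{-1/2}$ in sweep $k$. Under quasi-strong monotonicity they allow a fixed value, proportional to the modulus divided by the number of blocks. They observe convergence with $\eta=1$ in all their tests and conjecture that fixed values suffice for primal-dual operators. Song and Diakonikolas (2022) treat monotone problems with a different cyclic method, based on extrapolation. For ADMM, cyclic updates of three blocks can diverge (Chen et al., 2016), while on linear systems a fresh random permutation in each sweep restores convergence in expectation (Sun et al., 2020). These results do not tell one fixed order from another.

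This paper characterizes the stability of ASDVC order by order. Throughout, the network is linearized, radial and homogeneous, the clocks share a period, and messages are not delayed. Thresholds are worst cases over costs, limits, loads and the step sizes of Assumption 2.

1. For every feeder and every schedule in which buses within two hops act at different times, the safe range of $\eta$ is determined within a factor of six by one index (Corollary 5).
2. The value $1/(4D)$ is safe on every feeder of depth $D$, whatever its reactances, number of buses and offsets (Theorem 7). This order is optimal.
3. Instability is typical among orders. On a uniform line, the threshold for an order drawn once at random has order $n^{-1/2}$ (Theorem 10). The unstable problem is chosen before the order, and it converges under independent random activation.
4. Two remedies give a range of $\eta$ that is independent of the network. One assigns the offsets (Theorem 8). The other interpolates messages and works for all offsets (Theorem 9).

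Sections 2–4 give the model, the problem and the controller. Section 5 proves the characterization. Section 6 derives design rules, Section 7 treats the uniform line, and Section 8 concludes.

## 2. Preliminaries and System Modeling

### 2.1. Preliminaries

Norms are Euclidean or spectral unless marked otherwise, and $\|w\|_\Gamma^2=w^T\Gamma w$. The conjugate transpose of $v$ is $v^H$, and $\operatorname{sym}E=(E+E^T)/2$. For complex numbers, $[x,y]=\operatorname{Im}(\bar xy)$. The projection onto a closed convex set $\Omega$ is $\mathcal P_\Omega$, and its normal cone is $N_\Omega$. The following classical facts are used.

* **(F1)** If a Hermitian matrix polynomial of degree two is positive semidefinite for all real $t$, it equals $(F_0+tF_1)^H(F_0+tF_1)$ for some complex square matrices $F_0,F_1$. This is the matrix Fejér–Riesz theorem on the line (Rosenblum and Rovnyak, 1985).
* **(F2)** The eigenvalues of a Hermitian matrix that depends analytically on a real parameter can be labeled as real analytic functions (Kato, 1995, Theorem II.6.1).
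* **(F3)** Suppose a $C^1$ local diffeomorphism has an eigenvalue of modulus greater than one at a fixed point. Then the points whose forward orbits stay in a small ball around it lie in a $C^1$ disc of positive codimension (Shub, 1987, Theorem III.7).

### 2.2. System Modeling

The feeder is a tree with substation $0$ and buses $\mathcal N=\{1,\dots,n\}$. The depth of a bus is the number of lines between it and the substation, and $D$ is the largest depth. Line $jk$ has reactance $x_{jk}>0$ and resistance $Kx_{jk}$, with a common ratio $K$.

Let $z_j=(p_j,q_j)^T$ be the controllable injection, $a=(K,1)^T$ and $u_j=a^Tz_j$. Let $V_j$ be half the squared voltage magnitude. The linearized DistFlow model (Baran and Wu, 1989) is

$$BV=u+\varpi^s,$$

where $\varpi^s$ is determined by the loads and the substation voltage. Here $B_{jk}=-1/x_{jk}$ for adjacent $j,k\in\mathcal N$, the entry $B_{jj}$ is the sum of $1/x$ over all lines at $j$, and the other entries vanish. The matrix $B$ is positive definite. Put $\sigma=\|B\|$ and $A=B^2$. Then

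$$\sum\nolimits_{k\ne j}|B_{jk}|\le B_{jj}\le\sigma. \tag{1}$$

## 3. Problem Formulation

The problem of Wang et al. (2019) is

$$\min\ \tfrac12\|V-V^o\|^2+\sum\nolimits_j g_j(z_j)\quad\text{s.t.}\quad BV=u+\varpi^s,\quad z_j\in\Omega_j. \tag{2}$$

Each $\Omega_j$ is the nonempty intersection of a box and an apparent-power disc. Let $\Omega=\prod_j\Omega_j$ and $g=\sum_jg_j$.

**Assumption 1.** Each $g_j$ is convex and has a $\vartheta$-Lipschitz gradient, where $\vartheta>0$.

With $\varpi=\varpi^s-BV^o$ and $V=V^o-B\lambda$, the KKT conditions are

$$0\in\nabla g_j(z_j)-a\lambda_j+N_{\Omega_j}(z_j)\quad\forall j,\qquad 0=A\lambda+u+\varpi. \tag{3}$$

A solution $w^*=(z^*,\lambda^*)$ of (3) is called an *equilibrium*. One exists because $\Omega$ is compact, and every equilibrium solves (2).

## 4. Asynchronous Voltage Control with Periodic Clocks

Bus $j$ stores $w_j=(z_j,\lambda_j)$. When activated, it forms $y_j=\sum_kA_{jk}\lambda_k$ from its own value and those of buses within two hops. It then computes

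$$\begin{aligned}
\tilde z_j&=\mathcal P_{\Omega_j}\big(z_j-\alpha(\nabla g_j(z_j)-a\lambda_j)\big),\\
\tilde\lambda_j&=\lambda_j-\beta\big(y_j+a^T(2\tilde z_j-z_j)+\varpi_j\big),\\
w_j&\leftarrow w_j+\eta(\tilde w_j-w_j).
\end{aligned} \tag{4}$$

This is ASDVC without delay. Its synchronous form is an instance of the method of Condat (2013) and Vũ (2013). We take $0<\eta\le1$ and initial points in $\Omega\times\mathbb R^n$.

**Assumption 2.** The step sizes $\alpha,\beta>0$ satisfy

$$\Gamma_j:=\begin{bmatrix}\alpha^{-1}I_2&a\\a^T&\beta^{-1}\end{bmatrix}\succeq\operatorname{diag}(\vartheta,\vartheta,\sigma^2).$$

Equivalently, $\alpha^{-1}>\vartheta$ and $(\alpha^{-1}-\vartheta)(\beta^{-1}-\sigma^2)\ge\|a\|^2$. Let $\Gamma$ be the matrix with diagonal blocks $\Gamma_j$.

**Remark 1 (Step sizes).** Wang et al. require $\Gamma\succeq\kappa I$ with $\kappa>\frac12\max\{\vartheta,\sigma^2\}$. Assumption 2 covers the range $\kappa\ge\max\{\vartheta,\sigma^2\}$ and is independent of the choice of units. On long lines, the unstable examples of Section 7 satisfy both conditions.

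The common period is normalized to one. Bus $j$ is activated at the times $m+\phi_j$, $m=0,1,\dots$, where $\phi_j\in[0,1)$ is its *offset*. It reads the latest values written strictly earlier. The offsets are *separated* if $\phi_j\neq\phi_k$ whenever $j\ne k$ and $A_{jk}\ne0$.

Let $w_m$ be the state before period $m$. Write $w_{m+1}=w_m+\eta d_m$ with $d_m=(d^z_m,\delta_m)$. The values read in period $m$ give

$$y=A\lambda_m+\eta L\delta_m,\qquad L_{jk}=\begin{cases}A_{jk},&\phi_k<\phi_j,\\0,&\text{otherwise.}\end{cases} \tag{5}$$

Put $s_{jk}=\operatorname{sgn}(\phi_j-\phi_k)$ and $S=(L-L^T)/2$, so that $S_{jk}=\frac12s_{jk}A_{jk}$. We have $\operatorname{sym}L=(A-A_0)/2$, where $A_0$ keeps the entries of $A$ with $\phi_j=\phi_k$. Both $A$ and $A_0$ lie between $0$ and $\sigma^2I$. Hence $\|\operatorname{sym}L\|\le\sigma^2/2$.

**Definition 1.** The *skew index* of the offsets is

$$\gamma(\phi)=\max_{0\ne v\in\mathbb C^n}\frac{|v^HSv|}{\sigma\|v\|\|Bv\|}.$$

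**Definition 2.** Fix a feeder and its offsets. A value $\eta$ is *safe* if, for all costs, limits, loads and step sizes satisfying Assumptions 1 and 2, every equilibrium is Lyapunov stable and every trajectory converges to an equilibrium. Let $\eta^*(\phi)$ be the supremum of the $\eta_0\le1$ such that all values in $(0,\eta_0]$ are safe.

## 5. Convergence and Instability

### 5.1. Algorithm Reformulation

Following Wang et al. (2019), define

$$\mathcal C(w)=(\nabla g(z),\ A\lambda+\varpi),\qquad \mathcal D(w)=\big((N_{\Omega_j}(z_j)-a\lambda_j)_j,\ u\big).$$

The operator $\mathcal D$ is monotone and has a closed graph. The equilibria are the zeros of $\mathcal C+\mathcal D$. If the buses use $y=A\lambda_m+\eta e_m$ for some vector $e_m$, then (4) gives

$$0\in\mathcal D(w_m+d_m)+\mathcal C(w_m)+\Gamma d_m+(0,\eta e_m). \tag{6}$$

The first lemma splits $L^T$ into a symmetric part, which can be absorbed into a Lyapunov function, and a part controlled by $B$.

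**Lemma 1.** There is a real matrix $R$ with $\|R\|\le\sigma\gamma$ such that $L^T-RB$ is symmetric.

*Proof.* If $\gamma=0$, then $S=0$ and we take $R=0$. Otherwise put $c_0=\sigma\gamma$. By Definition 1, the Hermitian matrix $c_0(I+t^2B^2)-2t\,\mathrm iS$ is positive semidefinite for all real $t$. Fact (F1) gives

$$F_0^HF_0=c_0I,\qquad F_1^HF_1=c_0B^2,\qquad F_0^HF_1+F_1^HF_0=-2\mathrm iS.$$

The first two identities imply $F_0^HF_1=c_0ZB$ with $Z$ unitary. Let $R=c_0(Z-\bar Z)/(2\mathrm i)$, a real matrix of norm at most $c_0$. Taking entrywise imaginary parts in the third identity gives $RB-BR^T=-2S=L^T-L$. This is the required symmetry. ∎

**Lemma 2.** Let Assumptions 1 and 2 hold. Suppose (6) holds with $e_m=E\delta_m+f_m$, where $E^T=T+RB$ and $T$ is symmetric. For an equilibrium $w^*$, put $\xi_m=\lambda_m-\lambda^*$ and

$$\mathcal V_m=\|w_m-w^*\|_\Gamma^2+\eta\,\xi_m^TT\xi_m .$$

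Then

$$\frac{\mathcal V_{m+1}-\mathcal V_m}{\eta}\le-\Big(\frac32-\eta\Big)\vartheta\|d_m^z\|^2-\Lambda\|\delta_m\|^2-2\eta\langle\xi_m+\delta_m,f_m\rangle, \tag{7}$$

where $\Lambda=(2-\eta)\sigma^2-\frac12(\sigma+\eta\|R\|)^2-2\eta\|\operatorname{sym}E\|-\eta^2\|T\|$.

*Proof.* Drop the index $m$. Monotonicity of $\mathcal D$ and (6) give

$$\langle w+d-w^*,\ \mathcal C(w)-\mathcal C(w^*)+\Gamma d+(0,\eta e)\rangle\le0.$$

Let $F=\nabla g(z)-\nabla g(z^*)$. Assumption 1 implies $\langle z-z^*,F\rangle\ge\|F\|^2/\vartheta$, so $-2\langle z+d^z-z^*,F\rangle\le\frac\vartheta2\|d^z\|^2$. Therefore

$$\begin{aligned}
\frac{\|w+\eta d-w^*\|_\Gamma^2-\|w-w^*\|_\Gamma^2}{\eta}\le{}&-(2-\eta)\|d\|_\Gamma^2+\frac\vartheta2\|d^z\|^2\\
&-2\|B\xi\|^2-2\langle B\delta,B\xi\rangle-2\eta\langle\xi+\delta,e\rangle .
\end{aligned} \tag{8}$$

The increment of $\eta\xi^TT\xi$, divided by $\eta$, is $2\eta\langle T\xi,\delta\rangle+\eta^2\delta^TT\delta$. Its first term cancels against part of

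$$-2\eta\langle\xi,E\delta\rangle=-2\eta\langle T\xi,\delta\rangle-2\eta\langle RB\xi,\delta\rangle.$$

The terms containing $B\xi$ are at most

$$-2\|B\xi\|^2+2(\sigma+\eta\|R\|)\|\delta\|\|B\xi\|\le\tfrac12(\sigma+\eta\|R\|)^2\|\delta\|^2.$$

Finally, $|\delta^TE\delta|\le\|\operatorname{sym}E\|\|\delta\|^2$, and Assumption 2 gives $\|d\|_\Gamma^2\ge\vartheta\|d^z\|^2+\sigma^2\|\delta\|^2$. This proves (7). ∎

### 5.2. Convergence Analysis

**Theorem 3.** For every feeder and all offsets, every $\eta\le1/(2+\gamma)$ is safe.

*Proof.* Apply Lemma 2 with $E=L$, $f_m=0$ and $R$ from Lemma 1. Since $T=\operatorname{sym}L-\operatorname{sym}(RB)$, we have $\|T\|\le(\frac12+\gamma)\sigma^2$. Hence

$$\Lambda/\sigma^2\ge\tfrac32-\eta(2+\gamma)-\tfrac12\eta^2(1+\gamma)^2>0.$$

Also $\eta\|T\|<\sigma^2$, so $\mathcal V_m$ is a positive definite quadratic form in $w_m-w^*$. It is nonincreasing by (7). Thus every equilibrium is stable, $w_m$ is bounded, and $d_m\to0$.

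Passing to the limit in (6) shows that any cluster point $\bar w$ is an equilibrium. The function $\mathcal V_m$ centered at $\bar w$ is nonincreasing and tends to zero along a subsequence. Therefore $w_m\to\bar w$. ∎

### 5.3. Instability of the Equilibrium Point

**Theorem 4.** Fix a feeder, $\eta\in(0,1]$ and $0\ne v\in\mathbb C^n$, and let $b=\|Bv\|/\|v\|$. There are linear costs, discs $\Omega_j$, loads and step sizes satisfying Assumptions 1 and 2, independent of $\phi$, with a unique equilibrium and the following property. For all separated offsets such that

$$\eta\,|v^HSv|>4\sigma\|v\|\|Bv\|, \tag{9}$$

1. the equilibrium is unstable;
2. if $\eta<3/4$, the iterates fail to converge for almost every initial point.

If $b\sigma\le1$, the data also satisfy $\Gamma\succeq\sigma^2I$ and $\vartheta\le\sigma^2$.

*Proof.* **Step 1: the data.** Set

$$\beta=\frac1{2\sigma^2},\qquad\alpha=\frac{b^2}{2\|a\|^2},\qquad\tau=\frac{b^2}{4\sigma^2}\le\frac14,\qquad M=\operatorname{diag}\Big(2\sigma^2-\frac\eta2A_{jj}\Big).$$

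Then $0\prec M\prec2\sigma^2I$ and $\alpha\|a\|^2=2\sigma^2\tau$. Hence there are unit vectors $t_j\in\mathbb R^2$ with

$$\alpha(a^Tt_j)^2=\tau M_{jj}.$$

Let $z_j^*$ be a unit vector orthogonal to $t_j$. Let $\Omega_j$ be the unit disc and $g_j(z)=-\mu z^Tz_j^*$, with $\mu>0$ to be fixed below. Choose the loads so that $\varpi_j=-a^Tz_j^*$.

The point $z^*$ is the unique minimizer of $g$ on $\Omega$, and it gives $V=V^o$. So $(z^*,0)$ is the unique equilibrium. Since the costs are linear, we may take $\vartheta=\min\{\sigma^2,\|a\|^2/\sigma^2\}$. As $b\le\sigma$, we have $\alpha^{-1}-\vartheta\ge\|a\|^2/\sigma^2$, which is Assumption 2. If $b\sigma\le1$, then also $\alpha^{-1}-\sigma^2\ge\|a\|^2/\sigma^2$, so $\Gamma\succeq\sigma^2I$.

**Step 2: linearization.** The period map $w_m\mapsto w_{m+1}$ is smooth near the equilibrium. There the projection has derivative $t_jt_j^T/(1+\alpha\mu)$. We show that the limit of the Jacobian as $\mu\to0$ has an eigenvalue outside the closed unit disc. The same then holds for small $\mu>0$. There are finitely many sign patterns $(s_{jk})$, so one $\mu$ works for all offsets satisfying (9).

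In the limit, perturbations of $z_j$ parallel to $t_j$ form an invariant subspace. Writing $u$ and $\lambda$ for the perturbations, the iteration on it is

$$u_{m+1}=u_m+\eta\tau M\lambda_m,\qquad(\beta^{-1}I+\eta L)\delta_m=-A\lambda_m-u_m-2\tau M\lambda_m .$$

For $\nu\ne0$, the number $1+\eta\nu$ is an eigenvalue if the matrix

$$\nu(\beta^{-1}I+\eta L)+A+\tau(2+1/\nu)M \tag{10}$$

is singular. For separated offsets, $\beta^{-1}I+\eta L=M+\eta S+\frac\eta2A$. Substitute $\nu=r/(1-\eta r/2)$ and multiply (10) by $1-\eta r/2$. The result is

$$P(r)=A+\eta rS+\big(cr+\tau/r+\tau(2-\eta)\big)M,\qquad c=1-\tau\eta(1-\eta/4)\in(0,1).$$

The matrix $P(2/\eta)=\frac2\eta(\beta^{-1}I+\eta L)$ is invertible because $L$ is nilpotent. Moreover,

$$1+\eta\nu=\frac{1+\eta r/2}{1-\eta r/2}.$$

It therefore suffices to find a root of $\det P$ with $\operatorname{Re}r>0$.

**Step 3: a root in the right half-plane.** Let $\omega=\sqrt{\tau/c}\ge b/(2\sigma)$. The matrix

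$$P(\mathrm i\omega)=A+\mathrm i\eta\omega S+\tau(2-\eta)M$$

is Hermitian. Normalize $\|v\|=1$. Replacing $v$ by $\bar v$ if necessary, (9) gives

$$v^HP(\mathrm i\omega)v\le b^2-\frac{\eta b}{2\sigma}|v^HSv|+4\sigma^2\tau<b^2-2b^2+b^2=0. \tag{11}$$

Now add damping, and consider $P(r)+\rho M$ for $\rho\ge0$. The quadratic matrix polynomial $r(P(r)+\rho M)$ has leading coefficient $cM+\eta S$ and constant coefficient $\tau M$. Both are invertible. Its determinant therefore has $2n$ nonzero roots, which depend continuously on $\rho$.

For real $\zeta$, let $\chi_k(\zeta)$ be the eigenvalues of the Hermitian matrix

$$M^{-1/2}(A+\mathrm i\eta\zeta S)M^{-1/2}+\tau(2-\eta)I,$$

labeled analytically by (F2). Near any nonzero point of the imaginary axis, analytic continuation gives

$$\det(P(r)+\rho M)=\det M\prod\nolimits_k\big(\chi_k(-\mathrm ir)+\rho+cr+\tau/r\big).$$

A root can thus lie on the axis only at $r=\pm\mathrm i\omega$, and only when $\rho=-\chi_k(\pm\omega)$ for some $k$. At such a point the $r$-derivative of the $k$th factor is $2c-\mathrm i\chi_k'(\pm\omega)$. The root of that factor satisfies

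$$\operatorname{Re}\frac{dr}{d\rho}=-\frac{2c}{4c^2+\chi_k'(\pm\omega)^2}<0.$$

So every crossing is from right to left, and the number of roots in the open right half-plane is nonincreasing in $\rho$. By (11), a crossing occurs at some $\rho>0$. Hence that number is positive at $\rho=0$.

**Step 4: the nonlinear iteration.** The principle of linearized instability now applies. Its usual proof gives an open cone around the unstable subspace, such that orbits starting in the cone near the equilibrium leave a fixed neighborhood. The linearization multiplies the components of $z_j$ normal to the circles by $1-\eta$, so the unstable subspace is tangent to the circles. The cone therefore contains points of $\Omega\times\mathbb R^n$ arbitrarily close to the equilibrium. This proves assertion 1.

For assertion 2, let $d(w)$ be the synchronous direction, defined by (6) with $e=0$. Repeat the derivation of (8) for two arbitrary points, with $\eta=1$ and $e=0$. For the differences $\Delta w$ and $\Delta d$, this gives

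$$\|\Delta w+\Delta d\|_\Gamma^2\le\|\Delta w\|_\Gamma^2-\tfrac12\|\Delta d\|_\Gamma^2.$$

Thus $d(\cdot)$ is $\frac43$-Lipschitz in the $\Gamma$-norm. The buses sharing an offset apply the map $w\mapsto w+\eta\Pi d(w)$, where $\Pi$ selects their coordinates. Since $\Gamma$ is block diagonal, $\Pi$ is a $\Gamma$-orthogonal projection. For $\eta<3/4$, this map is the identity plus a contraction. The period map is consequently a bi-Lipschitz homeomorphism of $\mathbb R^{3n}$.

A convergent orbit must converge to the unique equilibrium, so it eventually enters the disc in (F3). The iterated preimages of that disc form a null set. This last argument is the one used for gradient descent by Lee et al. (2016). ∎

Taking for $v$ a maximizer in Definition 1 gives the main characterization.

**Corollary 5.** For every feeder and all separated offsets, no $\eta\in(4/\gamma,1]$ is safe, and

$$\frac1{2+\gamma(\phi)}\le\eta^*(\phi)\le\min\Big\{1,\frac4{\gamma(\phi)}\Big\}.$$

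The two bounds differ by a factor of at most six.

**Remark 2 (Mechanism).** Each bus is a primal-dual oscillator, damped by $B^2$. On smooth profiles, $B^2$ acts like a fourth derivative, whereas the sweep term $S$ can act like a first derivative. This resembles destabilization by circulatory forces in mechanics (Krechetnikov and Marsden, 2007). The instance in Theorem 4 is tuned so that all buses resonate, and the growth may be slow. The theorem does not say that every cost function leads to instability.

## 6. Implementation

### 6.1. Unknown Offsets

On a tree, the index can be bounded by a sum of local terms. For adjacent $i,k\in\mathcal N$, define

$$h_{ik}=\sum\nolimits_jB_{ij}s_{jk}.$$

By (1), $|h_{ik}|\le2\sigma$. Define the *height* $W$ by setting $W_j=0$ at depth one and

$$W_i-W_k=h_{ik}-h_{ki}$$

on every line inside $\mathcal N$. This is possible because there are no cycles. The construction is similar in spirit to the ordering vectors of Young (1954).

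**Lemma 6.** $\gamma\le1+\|W\|_\infty/\sigma$.

*Proof.* We have

$$v^HSv=\frac{\mathrm i}2\sum_{i,j,k}s_{jk}B_{ij}B_{ik}[v_j,v_k].$$

Insert the identity

$$[v_j,v_k]=[v_i,v_k]-[v_i,v_j]+[v_j-v_i,v_k-v_i].$$

By the Cauchy–Schwarz inequality and (1), the contribution of the last term has modulus at most

$$\frac12\sum_i\Big(\sum_j|B_{ij}||v_j-v_i|\Big)^2\le\frac\sigma2\sum_{i,j}|B_{ij}||v_j-v_i|^2\le\sigma v^HBv\le\sigma\|v\|\|Bv\|.$$

The first two terms contribute equally. Together they give $\mathrm i\sum_{i,k}h_{ik}J_{ik}$, where $J_{ik}=B_{ik}[v_i,v_k]$ is antisymmetric and vanishes unless $i,k$ are adjacent. Hence

$$\sum_{i,k}h_{ik}J_{ik}=\frac12\sum_{i,k}(W_i-W_k)J_{ik}=\sum_iW_i\,[v_i,(Bv)_i].$$

The last sum has modulus at most $\|W\|_\infty\|v\|\|Bv\|$. ∎

**Theorem 7.** Consider a feeder of depth $D$ with $\ell$ leaves and arbitrary reactances.

1. For all offsets, $\eta^*\ge1/(4D)$.
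2. Let the offsets be independent and uniform on $[0,1)$, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$,
$$\eta^*\ge\frac1{25\sqrt{D\log(8\ell/\varepsilon)}}.$$

*Proof.* 1) The height changes by at most $4\sigma$ along a line. So Lemma 6 gives $2+\gamma\le4D-1$, and Theorem 3 applies.

2) Fix a path from depth one to a leaf. Each increment of $W$ along it has modulus at most $4\sigma$. It has mean zero, because it changes sign under $\phi\mapsto1-\phi$. It depends only on the offsets of the two endpoints and their neighbors. Thus the increments whose positions agree modulo four are independent.

By the maximal form of Hoeffding's inequality (Hoeffding, 1963), the partial sums in one such class exceed $\sigma\sqrt{32D\log(8\ell/\varepsilon)}$ in modulus with probability at most $\varepsilon/(4\ell)$. Take a union bound over four classes and $\ell$ paths. With probability at least $1-\varepsilon$,

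$$2+\gamma\le3+4\sqrt{32D\log(8\ell/\varepsilon)}\le25\sqrt{D\log(8\ell/\varepsilon)}.\qquad∎$$

### 6.2. Assigned Offsets

**Theorem 8.** The following hold on every feeder.

1. If the offsets take at most two values, then $\eta^*\ge2/5$.
2. There are pairwise distinct offsets with $\eta^*\ge1/7$. They can be constructed in one pass from the substation to the leaves.

*Proof.* 1) Let $\Phi$ be diagonal, with entries $\frac12$ on the later group and $-\frac12$ on the earlier group. Then $S=(\Phi A-A\Phi)/2$. Hence $|v^HSv|\le\|\Phi v\|\|Av\|\le\frac\sigma2\|v\|\|Bv\|$, and $\gamma\le1/2$.

2) Use distinct offsets, in $(0,\frac12)$ at even depth and in $(\frac12,1)$ at odd depth. Choose them arbitrarily at depths one and two. For a bus $k$ with parent $i\in\mathcal N$, put

$$U_k=W_k-h_{ki}=W_i-h_{ik}.$$

The second expression shows that $U_k$ depends only on offsets at depths up to that of $k$. At depth two, $|U_k|\le2\sigma$.

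Proceed by depth. For each child $l$ of $k$, choose $\phi_l>\phi_i$ if $U_k\ge0$, and $\phi_l<\phi_i$ otherwise. We have

$$U_l-U_k=h_{ki}-h_{kl}=\sum\nolimits_jB_{kj}(s_{ji}-s_{jl}).$$

The term $j=k$ vanishes, because $\phi_i$ and $\phi_l$ lie in the half-interval that does not contain $\phi_k$. For $j\ne k$ we have $B_{kj}\le0$.

If $\phi_l>\phi_i$, then $s_{ji}-s_{jl}\in[0,2]$ for all $j$, so $U_l-U_k\in[-2\sigma,0]$. In the other case, $U_l-U_k\in[0,2\sigma]$. By induction, $|U_k|\le2\sigma$ everywhere. Thus $\|W\|_\infty\le4\sigma$ and $\gamma\le5$. ∎

### 6.3. Interpolated Reading

Assigning offsets requires coordinating the clocks. This can be avoided by changing how messages are read.

Suppose bus $j$ is activated. Let $\lambda_k^{\rm new}$ and $\lambda_k^{\rm old}$ be the last two values written by bus $k$. Let $\theta\in(0,1]$ be the time since the newer one was written, which bus $j$ can measure on its own clock. In forming $y_j$, replace $\lambda_k$ by

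$$\lambda_k^{\rm old}+\theta\,(\lambda_k^{\rm new}-\lambda_k^{\rm old}). \tag{12}$$

Initially both stored values equal the initial value. For $k=j$ we have $\theta=1$, so a bus uses its own current value. This is a delayed first-order hold. Like the extrapolation of Song and Diakonikolas (2022), it uses the previous sweep. It needs no additional messages, and no bus waits for another.

**Theorem 9.** Let Assumptions 1 and 2 hold, and let $0<\eta\le1/4$. With the reading rule (12), the iterates converge to an equilibrium on every feeder, for all offsets and all initial points.

*Proof.* Put $\delta_{-1}=0$. In period $m$, expression (12) equals

* $\lambda_{m,k}+\eta(\phi_j-\phi_k)\delta_{m,k}$ if $\phi_k<\phi_j$;
* $\lambda_{m,k}+\eta(\phi_j-\phi_k)\delta_{m-1,k}$ otherwise.

So (6) holds with $e_m=E\delta_m+G(\delta_m-\delta_{m-1})$, where

$$E=\Phi A-A\Phi,\qquad\Phi=\operatorname{diag}(\phi_j-\tfrac12),\qquad G_{jk}=A_{jk}\max\{\phi_k-\phi_j,0\}.$$

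Here $\operatorname{sym}E=0$, and $E^T=T+RB$ with $T=A\Phi+\Phi A$ and $R=-2\Phi B$. Thus $\|T\|\le\sigma^2$ and $\|R\|\le\sigma$.

The matrix $|B|$ of absolute values is obtained by conjugating $B$ with the diagonal matrix of signs $(-1)^{\text{depth}}$. Since $|G|\le|B|^2$ entrywise, $\|G\|\le\sigma^2$.

Let $Y_m=\langle\xi_m,G\delta_{m-1}\rangle$. Then

$$\langle\xi_m+\delta_m,G(\delta_m-\delta_{m-1})\rangle=Y_{m+1}-Y_m+(1-\eta)\langle\delta_m,G\delta_m\rangle-\langle\delta_m,G\delta_{m-1}\rangle.$$

Define $\mathcal W_m=\mathcal V_m+2\eta^2Y_m+\eta^2\sigma^2\|\delta_{m-1}\|^2$. Use Lemma 2 together with

$$2|\langle\delta_m,G\delta_{m-1}\rangle|\le\sigma^2(\|\delta_m\|^2+\|\delta_{m-1}\|^2).$$

This gives

$$\frac{\mathcal W_{m+1}-\mathcal W_m}\eta\le-\Big(\frac32-\eta\Big)\vartheta\|d^z_m\|^2-\Big(\frac32-6\eta+\frac{\eta^2}2\Big)\sigma^2\|\delta_m\|^2 .$$

Both coefficients in parentheses are positive for $\eta\le1/4$. Moreover, $\mathcal W_m\ge(1-\eta-\eta^2)\|w_m-w^*\|_\Gamma^2$. Hence $w_m$ is bounded, $d_m\to0$ and $e_m\to0$. The cluster-point argument of Theorem 3, applied to $\mathcal W_m$, completes the proof. ∎

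## 7. Case Study: The Uniform Line

Consider the line $0,1,\dots,n$ with all reactances equal to $x$. Here $D=n$ and $\ell=1$. The results of this section are analytic.

**Theorem 10.** There is an absolute constant $C$ such that, for all sufficiently large $n$ and each $\eta\in(0,1]$, one instance of Theorem 4 has the following properties.

1. If $\eta\ge64/n$, it is unstable for the natural order $\phi_1<\dots<\phi_n$. It is also unstable for the three-group schedule $\phi_j=(j\bmod3)/3$.
2. For independent uniform offsets, it is unstable with probability at least $1-C/(\eta\sqrt n)$.

Consequently, the schedules in assertion 1 have $1/(4n)\le\eta^*\le64/n$. For random offsets and each $\varepsilon>0$, there are constants $c_\varepsilon,C_\varepsilon>0$ such that

$$\Pr\big(c_\varepsilon\le\sqrt n\,\eta^*\le C_\varepsilon\big)\ge1-\varepsilon .$$

*Proof.* Condition (9) is invariant under scaling of $B$, so let $x=1$. Put $\psi=\pi/(2n+1)$ and

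$$v_j=\sin j\psi+\mathrm i\sin3j\psi.$$

The real and imaginary parts of $v$ are eigenvectors of $B$, with eigenvalues $2-2\cos\psi$ and $2-2\cos3\psi$. Each has squared norm $(2n+1)/4$. Since $\sigma\to4$,

$$\sigma\|v\|\|Bv\|=(1+o(1))\sqrt{41}\,\pi^2/n. \tag{13}$$

Write $v^HSv=\mathrm i\Sigma$, where $\Sigma=\sum_{j<k}s_{jk}c_{jk}$ and $c_{jk}=A_{jk}[v_j,v_k]$. The triple-angle formula gives

$$[v_j,v_k]=-4\sin j\psi\,\sin k\psi\,(\sin^2k\psi-\sin^2j\psi).$$

Above the diagonal, the nonzero entries of $A$ are $A_{j,j+2}=1$ and $A_{j,j+1}=-4$, except that $A_{n-1,n}=-3$. Let $f(t)=\sin^3t\cos t$, which vanishes at $\pi/2$. Uniformly in $j$,

$$c_{j,j+1}=32\psi f(j\psi)+O(\psi^2),\qquad c_{j,j+2}=-16\psi f(j\psi)+O(\psi^2). \tag{14}$$

1) For the natural order, $s_{jk}=-1$ whenever $j<k$. For the three-group schedule, $s_{j,j+1}$ and $s_{j,j+2}$ have period three, with averages $-1/3$ and $1/3$. Both schedules are separated, and in both cases

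$$\Sigma\to-16\int_0^{\pi/2}f(t)\,dt=-4.$$

Since $\sqrt{41}\,\pi^2<64$, condition (9) holds for $\eta\ge64/n$ and large $n$.

2) Write $s_{jk}=2(\phi_j-\phi_k)+s^\circ_{jk}$. The remainder has variance $1/3$, and it has zero conditional mean given either offset. The remainders of distinct pairs are therefore uncorrelated with each other and with all offsets. By (14),

$$\operatorname{Var}\Sigma\ge\frac13\sum_{j<k}c_{jk}^2\ge\frac{c_1}n$$

for an absolute constant $c_1>0$.

Grouping terms by $j$ expresses $\Sigma$ as a sum of at most $n$ centered, 2-dependent variables, each of size $O(1/n)$. For such sums, the Kolmogorov distance from $\Sigma/\sqrt{\operatorname{Var}\Sigma}$ to the standard normal law is at most a constant times the sum of the third absolute moments of the normalized summands (Chen and Shao, 2004). Here that sum is $O(n^{-1/2})$.

By (13), condition (9) can fail only when $|\Sigma|=O(1/(\eta n))$. This has probability $O(1/(\eta\sqrt n))$. The offsets are separated almost surely, so Theorem 4 gives assertion 2.

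The lower bounds on $\eta^*$ follow from Theorem 7. ∎

**Remark 3 (Random activation and random offsets).** In this instance $b\sigma=O(x^{-2}n^{-2})$. For fixed $x$ and large $n$, the step sizes therefore also satisfy the condition of Wang et al. (2019). With the same data and the same $\eta$, the iteration converges almost surely under independent uniform activation without delay. For fixed $\eta<3/4$, drawing one order at random and keeping it leads, with probability tending to one, to nonconvergence from almost every initial point. The costs and power limits can be taken identical at all buses except the two ends.

## 8. Conclusion

This paper has studied ASDVC under periodic clocks without delay. For separated offsets, the skew index determines the safe relaxation within a factor of six on every homogeneous radial feeder. On a uniform line, the threshold has order $1/n$ for the worst order and $1/\sqrt n$ for a random one. Two groups of simultaneous updates always admit a constant relaxation, whereas three groups need not. A constant relaxation can also be obtained by a balanced sequential order or, for arbitrary offsets, by interpolating messages. Unequal sampling periods, delayed messages and the measurement-based implementation are not covered by these results.
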